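# Exponential-Time Trapping of Langevin Diffusion and Few-Swap Replica Exchange in Large-$p$ Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica exchange is used in non-convex learning to carry Langevin diffusions into deep optima, and with mini-batch energies it typically makes only a few swaps. We ask how deep it can go on the pure spherical $p$-spin landscape in dimension $N$, whose optimal value is of order $\sqrt{\log p}$. We prove that Langevin diffusion at any fixed positive temperature, started independently of the landscape, stays below $C\sqrt{\log\log p}$ for time $e^{cN}$ with probability at least $1-e^{-cN}$. Here $C$ is universal, so for large $p$ the diffusion attains a vanishing fraction of the optimum. The bound, multiplied by $2^{J/2}$, extends to replica exchange on any fixed finite temperature ladder, as long as each particle takes part in at most $J$ swap episodes of bounded length. The swap rule may be noisy, biased and adaptive, and there may be exponentially many replicas. The results concern continuous time and exact gradients. They do not identify the sharp threshold.

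## 1. Introduction

Guarantees for non-convex optimization are a main reason to use Langevin algorithms in learning. Since a cold diffusion is easily trapped, replica exchange couples it to hotter ones (Dupuis et al., 2012; Chen et al., 2019). Deng et al. (2020) adapted the method to mini-batch energies by a deliberately under-corrected swap test. Their tuned runs contain few swaps, and they attribute the largest gains to the first five. Their theory expresses the convergence rate through a log-Sobolev constant, and does not tell us which optima are reached in high dimension.

A standard test case is the spherical $p$-spin model (Auffinger et al., 2013), which has also served as a model of neural loss surfaces (Choromanska et al., 2015). Cugliandolo and Kurchan (1993) predicted that cold Langevin dynamics stalls at a threshold $E_\infty<2$, although the optimum grows like $\sqrt{\log p}$. After work of Ben Arous et al. (2020), Gamarnik et al. (2020) and Huang and Sellke (2021, 2023), Sellke (2023) confirmed the prediction for times that do not grow with $N$. Huang and Sellke (2025) excluded stable local optima on the same time scale. Exponentially slow mixing is also known (Ben Arous and Jagannath, 2018; Gheissari and Jagannath, 2019), as is shattering of the Gibbs measure (El Alaoui et al., 2023).

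Neither kind of result controls a long run from a random start. Short-time bounds use stability under perturbations of the landscape, which deteriorates exponentially in time. Slow mixing shows that deep wells are hard to leave, and leaves open whether they are hard to find. Chen, Mossel and Zadik (2023) overcame a similar difficulty for planted cliques. To our knowledge, no superpolynomial bound from a random start, valid at every temperature, was available for the $p$-spin model. Biased swaps add a further obstacle, because they destroy reversibility.

This paper proves such a bound. It makes three contributions.

1. At every fixed temperature, Langevin diffusion stays below $C\sqrt{\log\log p}$ for exponential time. For large $p$, it therefore needs exponential time to reach any fixed fraction of the optimum.
2. The same conclusion holds for replica exchange with a bounded number of swap episodes per particle, under any adapted swap rule.
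3. We prove a deterministic loss-of-memory lemma. It shows that an arbitrarily long excursion above the threshold can be reproduced with boundedly many gradient evaluations, provided the nearby landscape has bounded defect in a sense defined below.

## 2. Preliminaries

Let $\mathbb S$ be the unit sphere of $\mathbb R^N$, with uniform probability measure $dx$. Fix $p\ge3$ and let $W$ be a standard Gaussian vector in the space $\mathrm{Sym}^p\mathbb R^N$ of symmetric tensors. The goal is to maximize

$$H(x)=N^{-1/2}\langle W,x^{\otimes p}\rangle .$$

Write

$$\ell=\log p,\qquad a=\sqrt{p(p-1)},\qquad E_\infty=2a/p,\qquad P_x=I-xx^\top .$$

The spherical gradient is $g=P_x\nabla H=\nabla H-pHx$. Langevin diffusion with inverse temperature $\beta_t$ is

$$dx_t=\beta_t\,g(x_t)\,dt-\tfrac{N-1}{N}x_t\,dt+\sqrt{2/N}\,P_{x_t}\,dB_t. \tag{1}$$

For constant $\beta$ it is reversible with respect to $\pi_\beta\propto e^{\beta NH}dx$. We always take $x_0$ independent of $H$.

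The letter $C$ denotes universal constants. Constants $C'$ and $c'$ may depend on $p$ and the temperatures. We put $\bar\beta=\max(\beta,1)$ and $\varepsilon_\beta=1/(4\bar\beta)$.

## 3. Replica Exchange with Few Swaps

### 3.1 Swaps as temperature schedules

As in Dupuis et al. (2012), we let a swap exchange temperatures instead of positions. Each particle then solves (1) with values of $\beta_t$ in a finite ladder $\mathfrak B\subset(0,\infty)$, which is fixed as $N\to\infty$. Placing the temperature in the noise, as Deng et al. (2020) do, only changes each particle's clock by a bounded factor.

We assume that $\beta_t$ is right-continuous and adapted to a filtration $(\mathcal F_t)$, that $B$ is an $\mathcal F_t$-Brownian motion, and that $H$ is $\mathcal F_0$-measurable. The schedule may thus depend on other replicas, on noisy energies, or on all of $H$.

Fix $L\ge0$, put $T_0=T_0'=0$, and define

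$$T_{j+1}=\inf\{t>T_j':\beta_t\ne\beta_{T_j'}\},\qquad T_{j+1}'=T_{j+1}+L .$$

For $j\ge1$, the interval $[T_j,T_j']$ is the $j$-th *swap episode*. It may contain any number of swaps. If $L=0$, episodes are single temperature changes.

### 3.2 A naive bound

Here is a heuristic account of the difficulty. At constant $\beta$, a uniform start has density at most about $e^{\beta NH}$, and this bound persists in time. The level set $\{H\approx E\}$ has volume about $e^{-NE^2/2}$. This excludes only $E>2\beta$, which says nothing at low temperature.

We will instead use a density bound only where the particle begins an excursion above $E_\infty$. During the excursion we follow it with the subspaces defined next.

### 3.3 Towers

For a subspace $V$, let $\mathcal K(V)=V+\mathrm{span}\{\nabla H(x):x\in V\}$. A *tower* with root $x\in\mathbb S$ is a sequence

$$V_0=\mathbb Rx,\qquad V_{k+1}=\mathcal K(V_k)+\mathrm{span}\,\mathcal S_{k+1}\qquad(0\le k<m).$$

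The finite sets $\mathcal S_k$ consist of *seeds*, taken from an i.i.d. Gaussian family independent of $H$ and the root. A *recipe* lists the indices of the seeds used at each step. A tower or an extension has *size* $(M,m)$ if it uses at most $M$ seeds and $m$ steps. Distance to a tower means distance to its top $V_m$. All sizes are independent of $N$.

Let $\mathcal M(V)$ be the span of the tensors $\mathrm{Sym}(\phi\otimes v)$ with $\phi\in\mathrm{Sym}^{p-1}V$ and $v\in\mathbb R^N$. The projection of $W$ on $\mathcal M(V)$ determines $\nabla H$ on $V$. Put $V_{-1}=0$, and let $P_k$ project onto $E_k=\mathrm{Sym}^{p-1}V_k\ominus\mathrm{Sym}^{p-1}V_{k-1}$.

The $k$-th *block* $\mathcal M(V_k)\ominus\mathcal M(V_{k-1})$ has two orthogonal parts. One lies in $\mathrm{Sym}^pV_k$. The other is the image of $E_k\otimes V_k^\perp$ under the isometry $\sqrt p\,\mathrm{Sym}$. The component of $W/\sqrt N$ in the latter is a matrix $Y_k:E_k\to V_k^\perp$. It is almost surely injective, and $\mathcal K(V_k)=V_k\oplus\mathrm{range}\,Y_k$.

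Let $A_k$ be the isometry in the polar decomposition of $Y_k$, and set

$$A=\sum_{k\le m}A_kP_k,\qquad z(x)=\sqrt p\,Ax^{\otimes(p-1)} .$$

The projection of $W/\sqrt N$ on $\mathcal M(V_m)$ is the tensor of the polynomial

$$\langle x,z(x)\rangle+\sum_{k\le m}\langle\Delta_k,x^{\otimes p}\rangle, \tag{2}$$

where $\Delta_k$ lies in the $k$-th block and in $\mathrm{Sym}^p\mathcal K(V_k)$. The *defect* of the tower is $(\sum_k|\Delta_k|^2)^{1/2}$. Extending a tower only adds terms to this sum.

Our roots will have small gradients. We therefore use the weights

$$\omega_\beta(x)=\frac{\mathbf 1\{\beta|g(x)|^2\le4p\ell\}}{\mathbb P(\beta|g(x)|^2\le4p\ell)},\qquad\text{so that }\omega_0=1 .$$

### 3.4 Regularity

Let $G=P_x\nabla^2H\,P_x$, viewed as an operator on $x^\perp$. Let $\mathsf T$ be the restriction of $\nabla^3H$ to $x^\perp$, and let $\mathsf T[X]$ be the vector obtained by contracting it with a matrix $X$. Let $\rho$ be the semicircle law on $[-2a,2a]$. We call $H$ *regular* if the following hold.

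- **(R1)** $\max_{\mathbb S}|H|\le\ell$.
- **(R2)** For $|y|\le1$ and $\beta\in\mathfrak B$, the matrix $\nabla^2H(y)$ has at most $k_0$ eigenvalues above $2a+p\varepsilon_\beta/4$.
- **(R3)** For $x\in\mathbb S$ and $0\le j\le j_0$, both $|N^{-1}\mathrm{tr}\,G^j-\int\lambda^jd\rho|$ and $N^{-1}|\mathsf T[G^j]|$ are at most $\eta_*$.

The constants $k_0$, $j_0\ge1$ and $\eta_*\le 1$ depend only on $p$ and $\mathfrak B$, and are chosen in the proofs.

Let $1/h$ be an integer. Multiples of $h$ are *mesh times*, and *increments* are the increments of $B$ between consecutive mesh times. For a continuous path on $\mathbb S$, put

$$n_t=x_t-\int^t\big(\beta_ug(x_u)-x_u\big)\,du .$$

The path is *$(\eta,h)$-regular* if:

- $|x_t-x_{t'}|\le\eta$ whenever $|t-t'|\le h$;
- for each mesh time $u$ and $t\in[u,u+1/\eta]$, the vector $n_t-n_u$ is within $\eta$ of the span of the increments in $[u,t]$.

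A *$\theta$-codebook* is a set of vectors that contains, for every unit $v$, some $\xi$ with $|\xi|\le2$ and $\langle\xi,v\rangle\ge\theta$.

## 4. Hitting Time Analysis

The four lemmas below assume that $p$ exceeds a universal constant $p_0$ and that $N$ is large. All proofs are in the supplementary material.

We begin with two facts about towers. Both use Gaussian conditioning in the manner of Bolthausen (2014) and Bayati and Montanari (2011).

**Lemma 1 (Towers are shallow).** On the unit ball of its top, every tower satisfies $H\le2+\mathrm{defect}$. For a fixed recipe, a uniform root $x$ independent of $H$, and $\beta,\lambda\ge0$,

$$\mathbb E\big[\omega_\beta(x)\,\mathbf 1\{\mathrm{defect}>2+\lambda\}\big]\le e^{-\lambda^2N/2}.$$

Say that two towers *meet* if some point of $\mathbb S$ is within $5/\sqrt p$ of both.

**Lemma 2 (Towers rarely meet).** Build two towers in the same $H$ from fixed recipes, independent seeds, and uniform roots $x,x'$ independent of each other and of $H$. For $\beta,\beta'\ge0$,

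$$\mathbb E\big[\omega_\beta(x)\,\omega_{\beta'}(x')\,\mathbf 1\{\text{they meet and the first has defect}\le\ell\}\big]\le(C\ell/p)^{N/2}.$$

The constant does not depend on the sizes. Hence a run of any bounded duration retains nearly all of its entropy at scale $1/\sqrt p$.

Next we need the particle to come within $O(1/\beta)$ of the threshold, since this error is later multiplied by $\beta$. Sellke (2023) obtains an error that vanishes as $\beta\to\infty$. We get the required rate for the hitting time by the vector field method of Zhang et al. (2017).

**Lemma 3 (Reaching the threshold).** There is $T_*=T_*(p,\mathfrak B)$ with the following property. For regular $H$, constant $\beta\in\mathfrak B$ and any starting point, the diffusion hits $\{H\ge E_\infty-5/\beta\}$ by time $T_*$ with probability at least $1-e^{-N}$.

The last lemma removes the dependence on time. Its form is close in spirit to the determining modes of Foias and Prodi (1967).

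**Lemma 4 (Loss of memory).** Fix $T,\Lambda,r>0$. There is $\eta>0$ such that for every $h$ there is $M$, and then for every $\theta$ there is $m$, with the following property.

Let $H$ be regular. Let $x$ be an $(\eta,h)$-regular path between mesh times $u_0$ and $u_1$ that starts within $\eta$ of a tower. Call an extension of this tower *admissible* if its seeds are increments in $[u_0,u_1]$ or members of a given $\theta$-codebook. Then $x_{u_1}$ is within $r$ of an admissible extension of size $(M,m)$ in either of these cases:

- **(a)** $u_1-u_0\le T$.
- **(b)** $\beta_t\equiv\beta$, $H(x_t)\ge E_\infty+\varepsilon_\beta$ on $[u_0+T,u_1]$, and every admissible extension of size $(M,m)$ has defect at most $\Lambda$.

In case (b) the length of the path is unrestricted. Together the lemmas give the main result.

**Theorem 1 (Exponential-time trapping).** There is a universal constant $C$ such that the following holds. Fix $p\ge3$, a finite ladder $\mathfrak B\subset(0,\infty)$, an integer $J\ge0$ and $L\ge0$. There is $c>0$ such that, for all large $N$, every adapted schedule, and every $x_0$ independent of $H$,

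$$\mathbb P\Big(\sup_{t\le e^{cN}\wedge T_{J+1}}H(x_t)>C\,2^{J/2}\sqrt{\log\log p}\Big)\le e^{-cN}.$$

## 5. Consequences for Optimization and Sampling

For large $p$, we have $\max H\ge c_0\sqrt\ell$ with exponentially high probability, where $c_0$ is universal. Indeed, a volume argument gives $(p/2)^{N/2-o(N)}$ points whose overlaps are at most $1-1/p$ in absolute value. Sudakov's inequality and Gaussian concentration then give the claim.

**Corollary 1 (Langevin diffusion).** For each $\alpha>0$ there is $p(\alpha)$ such that the following holds for $p\ge p(\alpha)$ and every fixed $\beta>0$. For some $c>0$ and all large $N$, with probability at least $1-e^{-cN}$,

$$H(x_t)\le\alpha\max H\qquad\text{for all }t\le e^{cN}.$$

If also $\beta\ge C\sqrt{\log p}$, then with the same probability the law of $x_t$ given $H$ is at total variation distance at least $1-e^{-cN}$ from $\pi_\beta$, for all $t\le e^{cN}$.

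*Proof.* The first part is Theorem 1 with $J=0$. Under (R1), $H\ge\max H-1$ on a cap of volume at least $(Cp\ell)^{-N}$. Thus $\pi_\beta(H\le\frac12\max H)\le e^{-N}$ when $\beta\ge C\sqrt\ell$. Apply the first part with $\alpha\le1/2$, and Markov's inequality. ∎

**Corollary 2 (Replica exchange).** Fix $\alpha>0$ and $J$, and let $p\ge p(\alpha,J)$. For each finite ladder and each $L$ there is $c>0$ such that the following holds for large $N$. Run at most $e^{cN}$ replicas, started independently of $H$, with any adapted swap rule. With probability at least $1-e^{-cN}$, no particle reaches $\alpha\max H$ by time $e^{cN}$ without having begun more than $J$ swap episodes.

*Proof.* Apply Theorem 1 to each particle, take a union bound, and decrease $c$. ∎

In particular, no choice of the correction factor or variance estimator of Deng et al. (2020) avoids the obstruction in the few-swap regime.

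## 6. Conclusion and Future Work

On large-$p$ spherical spin glasses, no fixed temperature and no bounded number of swap episodes lets Langevin diffusion reach a fixed fraction of the optimum in subexponential time.

Three questions remain open. The natural conjecture replaces our bound by $E_\infty+\epsilon$ for every $p\ge3$ and $\epsilon>0$, whereas Theorem 1 is informative only for large $p$. Our entropy loss doubles at each episode, so unlimited swapping is not covered. Finally, fixed step sizes and mini-batch gradients would need a substitute for the invariance of $\pi_\beta$ between episodes.

---

# Supplementary Material

## A. Hitting Time Analysis

### A.1 Background

**Regular landscapes.** By Banach's theorem, the injective norm of a symmetric tensor equals the maximum modulus of its polynomial on $\mathbb S$. So $H$ is $p\max|H|$-Lipschitz on the unit ball. A $1/(2p)$-net gives $\max|H|\le C\sqrt\ell$ with probability at least $1-e^{-N}$. This proves Theorem 1 for $p<p_0$ and gives (R1) for $p\ge p_0$.

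From now on $p\ge p_0$. Under (R1), the first four derivatives of $H$ have injective norm at most $C_0=C_0(p)$ on the unit ball.

For fixed $x$, $G$ is a GOE matrix with off-diagonal variance $a^2/N$. The sum of its top $k$ eigenvalues is $C'\sqrt{k/N}$-Lipschitz in $W$ and has mean at most $k(2a+o(1))$. So $k$ eigenvalues exceed $2a+p\varepsilon_\beta/8$ with probability at most $e^{-c'kN}$. For large $k$ this survives a union bound over a net of constant mesh. Interlacing and homogeneity give (R2).

The quantities in (R3) are Lipschitz in $x$ under (R1), uniformly in $N$. At fixed $x$, the probability that $\|G\|\le C_0$ and (R3) fails is $e^{-\Omega(N^2)}$. For the trace, this is Wigner's theorem and concentration of Lipschitz spectral statistics, as in Subag (2021). For the other quantity, $\mathsf T$ is independent of $G$, and $\langle\mathsf T[G^j],v\rangle$ has bounded conditional variance for each unit $v$. Nets in $x$ and $v$ complete the argument.

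Thus $H$ is regular with probability at least $1-e^{-c'N}$. For regular $H$, the spherical Laplacian satisfies

$$|\Delta_{\mathbb S}H|=|\mathrm{tr}\,G-(N-1)pH|\le2p\ell N .$$

**Transition density.** For $s\le1$, the kernel of $e^{s\Delta_{\mathbb S}/N}$ is at most

$$\sum_{l\ge0}\binom{l+N-1}{l}e^{-sl^2/N}\le e^N\big(1-e^{-2\sqrt s}\big)^{-N}\le(C/s)^{N/2},$$

because $sl^2/N\ge2\sqrt s\,l-N$. The Girsanov density of (1) at constant $\beta$, relative to $\beta=0$, is

$$\exp\Big(\tfrac{\beta N}2\big(H(x_s)-H(x_0)\big)-\int_0^s\big[\tfrac\beta2\Delta_{\mathbb S}H+\tfrac{\beta^2N}4|g|^2\big]dt\Big).$$

So for regular $H$ the transition density obeys

$$k_s(x,y)\le(C/s)^{N/2}\exp\Big(\tfrac{\beta N}2\big(H(y)-H(x)\big)+\beta p\ell sN\Big). \tag{3}$$

**Regular noise.** Itô's formula gives

$$dH(x_t)=\big(\beta_t|g|^2+N^{-1}\Delta_{\mathbb S}H\big)dt+d\mathfrak m_t, \tag{4}$$

where the martingale $\mathfrak m$ has quadratic variation at most $C't/N$. Also $dn_t=\sqrt{2/N}\,dB_t+d\zeta_t$, with

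$$d\zeta_t=x_t\,dt/N-\sqrt{2/N}\,x_t\langle x_t,dB_t\rangle .$$

Fix $\eta$, and then $h$ small enough. Exponential martingale inequalities and a union bound over windows show that, for all sufficiently small $c$, the following hold up to time $e^{cN}$ with exponentially high probability:

- $\mathfrak m$ and $\zeta$ oscillate by at most $\eta/2$ on windows of length $1/\eta$;
- $\sqrt{2/N}\,|B_{u+t}-B_u|\le3\sqrt{\max(t,h)}$ for mesh times $u$ and $t\le1$.

We then call the noise *regular*. Regular noise makes the path $(\eta,h)$-regular.

**Codebooks.** For small $\theta$, take $\lceil e^{4\theta^2N}\rceil$ independent $\mathcal N(0,I/N)$ vectors. For a fixed unit $v$, each satisfies $|\xi|\le2$ and $\langle\xi,v\rangle\ge2\theta$ with probability at least $e^{-3\theta^2N}$. A $\theta/2$-net shows that they form a $\theta$-codebook with probability at least $1-e^{-N}$.

### A.2 Overview of the analysis

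We cover the trajectory by towers whose roots have a controlled density. Lemma 1 then bounds the defects, and hence $H$.

After each episode, Lemmas 2 and 3 bound the density of the particle by a multiple of $e^{\beta NH}$. Invariance preserves this bound, and so controls the points where excursions begin. These points become new roots, and Lemma 4 covers the excursions.

In Lemma 4 the number of seeds is fixed before $\theta$. This order allows a union bound over all recipes.

### A.3 Analysis of towers

**Proof of Lemma 1.** Let $\Pi_k$ project onto $V_k$. For $|x|\le1$, put $q_k=|\Pi_kx|^2$, $q_{m+1}=|x|^2$ and $f_k=q_k^{p-1}$. Then

$$\langle x,z(x)\rangle\le\sum_k\sqrt{p(q_{k+1}-q_k)(f_k-f_{k-1})}\le\frac12\sum_k\Big[p(q_{k+1}-q_k)\sqrt{f_k}+\frac{f_k-f_{k-1}}{\sqrt{f_k}}\Big]\le2 .$$

Terms with $f_k=0$ are omitted, and the last step compares each sum with an integral. Now use (2).

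Each block is determined by the root, the seeds, and the components of $W$ in earlier blocks. Its dimension is almost surely fixed by the recipe. Hence the coordinates of $W$ in successively chosen bases of the blocks are i.i.d. standard Gaussian.

The defect is the distance from these coordinates, divided by $\sqrt N$, to a product of Stiefel manifolds and a point. It is $N^{-1/2}$-Lipschitz and has mean $o(1)$. The weight $\omega_\beta$ only conditions $|Y_0|=|g(x)|/\sqrt p$ to lie below a given value. Under a monotone coupling this raises the defect by at most $1$. Gaussian concentration finishes the proof. ∎

We record some identities. For $y,y'$ in the unit ball of $V_m$, let $D_y$ be the derivative of $z$ at $y$. Since $A$ is an isometry on $\mathrm{Sym}^{p-1}V_m$,

$$D_y^\top z(y')=a^2\langle y,y'\rangle^{p-2}y',\qquad |D_yv|^2\le a^2\big(|v|^2+p\langle y,v\rangle^2\big). \tag{5}$$

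If $v\perp V_k$, then $\mathrm{Sym}(y^{\otimes(p-2)}\otimes v)\perp\mathrm{Sym}^{p-1}V_k$. Also $|y|^{2(p-1)}-|\Pi_ky|^{2(p-1)}\le(p-1)\,\mathrm{dist}(y,V_k)^2$. So for $k<m$,

$$D_yV_k^\perp\subset V_{k+1}^\perp,\qquad\mathrm{dist}(z(y),V_{k+1})\le a\,\mathrm{dist}(y,V_k). \tag{6}$$

Finally, differentiating (2) gives, for $b<m$,

$$\mathrm{dist}\big(\nabla H(y)-z(y)-D_y^\top y,\;V_{b+1}\big)\le p\Big(\sum_{k>b}|\Delta_k|^2\Big)^{1/2}. \tag{7}$$

### A.4 Analysis of collisions

**Proof of Lemma 2.** Condition on the root, seeds and block components of the first tower, and suppose its defect is at most $\ell$. Let $V$ be its top, let $U=\mathcal K(V)$, and let $P$ project onto $\mathcal M(V)$. Conditionally,

$$W\sim\mathcal N(W_*,I-P),\qquad W_*=\sqrt N\Big(\sqrt p\,\mathrm{Sym}\,A+\sum_k\Delta_k\Big).$$

Since $\mathbb E\,\omega_\beta(x)=1$, a uniform conditional bound suffices.

For a subspace $V'$, let $c_i$ be the cosines of its principal angles with $U$, and put $\mathcal D(V')=\prod_i(1-c_i^2)$. This decreases as $V'$ grows. Set $\delta_0=100\ell/p$. Let $\tau$ be the first level of the second tower with $\mathcal D(V'_\tau)<\delta_0$. If the towers meet, the second top has $\mathcal D\le100/p$, so $\tau$ exists.

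**The case $\tau=0$.** Put $t=\mathrm{dist}(x',U)^2$ and $n=N-\dim U-1$. On $(U+\mathbb Rx')^\perp$, the conditional covariance of $g(x')$ is scalar. It is at least its unconditional value times

$$1-(1-t)^{p-1}\ge\tfrac14\min(1,pt).$$

Anderson's inequality and scaling give

$$\mathbb E[\omega_{\beta'}(x')\mid x']\le e^{o(N)}\big(4/\min(1,pt)\big)^{n/2}.$$

The variable $t$ has law $\mathrm{Beta}(\frac{n+1}2,\frac{\dim U}2)$, and $t/\min(1,pt)\le\delta_0$ for $t\le\delta_0$. So this case contributes at most $(C\delta_0)^{N/2}$.

**Estimates before level $\tau$.** Suppose $\mathcal D(V')\ge\delta_0$. Let $\Pi'$ and $P'$ project onto $V'$ and $\mathcal M(V')$. Then $\sum c_i^2\le\ell$ and $c_{\max}^2\le1-\delta_0$, so $c_{\max}^{p-2}\le p^{-40}$.

Let $\Sigma$ be the squared Hilbert–Schmidt norm of $\Pi'^{\otimes(p-1)}$ on $\mathrm{Sym}^{p-1}U$. It is the complete symmetric polynomial of degree $p-1$ in the $c_i^2$. For $t=1+\delta_0/2$ we have $1-tc_i^2\ge(1-c_i^2)^2$. The generating function gives

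$$\Sigma\le t^{-(p-1)}\prod_i(1-tc_i^2)^{-1}\le t^{-(p-1)}\delta_0^{-2}\le p^{-38}.$$

We claim that

$$\|P'P\|\le p^{-39},\qquad|P'W_*|\le\sqrt N/p,\qquad\mathrm{tr}(PP')\le N. \tag{8}$$

Every symmetric $\psi$ satisfies $|P'\psi|\le\sqrt p\,|(\Pi'^{\otimes(p-1)}\otimes I)\psi|$. Every $\psi\in\mathcal M(U)$ equals $\mathrm{Sym}\,X$ for some $X\in\mathrm{Sym}^{p-1}U\otimes\mathbb R^N$ with $|X|\le\sqrt p\,|\psi|$. Symmetrization averages the $p$ placements of the last slot of $X$. In each placement, $\Pi'$ acts on at least $p-2$ slots lying in $U$. This proves the first bound.

For $X=A$, the placement that leaves the output slot unprojected has norm at most $\sqrt\Sigma$. Every other placement has norm at most $c_{\max}^{p-2}\|\Pi'A\|_{HS}\le p^{-40}\sqrt\ell$. Applying the first bound to $\sum\Delta_k$ then gives the second.

For the third, consider the tensors $\mathrm{Sym}(\phi\otimes v)$ with $\phi\in\mathrm{Sym}^{p-1}V'$ and $v\perp U+V'$. They contribute at most $N\Sigma$ to the trace, and their complement in $\mathcal M(V')$ has bounded dimension.

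**The case $\tau\ge1$.** Reveal the blocks of the second tower in order, stopping just before block $\tau$ if it exists. Let $P'$ project onto the revealed blocks, so that (8) holds. Together with the root and seeds, the answers determine $\omega_{\beta'}(x')$ and whether $\tau$ exists.

Compare the law of the answers with their law under $W\sim\mathcal N(0,I)$. Each block is chosen from earlier answers. By the chain rule, the likelihood ratio is therefore the ratio of the two Gaussian densities on the realized range of $P'$. Since $(I-P'PP')^{-1}\succeq I$, it is at most

$$\det(I-P'PP')^{-1/2}e^{\langle P'W,W_*\rangle}\le e^Ne^{\langle P'W,W_*\rangle}.$$

Let $\mathbb Q$ be the comparison law weighted by $\omega_{\beta'}(x')$. Under $\mathbb Q$, each block is conditionally centered and $1$-subgaussian. For block $0$, this is because the weight keeps the direction of $Y_0$ uniform and stochastically decreases its length. Hence (8) gives $\mathbb E_{\mathbb Q}e^{p\langle P'W,W_*\rangle}\le e^{N/2}$.

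Under $\mathbb Q$, the second top is a uniformly random subspace of bounded dimension $d'$. Its $\mathcal D$ has Wilks' distribution (Muirhead, 1982): it is a product of independent $\mathrm{Beta}(\frac{N-d'-i+1}2,\frac{d'}2)$ variables for $1\le i\le\dim U$. Its negative moment of order $(N-d'-\dim U)/2$ is $N^{O(1)}$. Therefore

$$\mathbb Q(\mathcal D<\delta_0)\le e^{o(N)}\delta_0^{N/2}.$$

Hölder's inequality bounds the contribution of this case by $e^{2N}\delta_0^{(1-1/p)N/2}\le(C\delta_0)^{N/2}$. ∎

### A.5 Reaching the threshold

**Proof of Lemma 3.** Let $\Omega=\{H<E_\infty-5/\beta\}$. We construct a tangent vector field $v$ such that

$$|v|\le C',\qquad N^{-1}\mathrm{div}\,v+\beta\langle g,v\rangle\ge c'\quad\text{on }\Omega. \tag{9}$$

The covariant derivatives in a tangent direction $e$ are

$$\nabla_eg=(G-pH)e,\qquad\nabla_eG=\mathsf T(e,\cdot,\cdot)-(p-1)(eg^\top+ge^\top).$$

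Hence $\mathrm{div}(G^ng)$ equals $\mathrm{tr}\big(G^n(G-pH)\big)$ plus

$$\sum_{j<n}\Big[\langle\mathsf T[G^j],G^{n-1-j}g\rangle-(p-1)\,\mathrm{tr}(G^j)\langle g,G^{n-1-j}g\rangle-(p-1)\langle g,G^{n-1}g\rangle\Big].$$

For a polynomial $\chi$, define

$$\chi^\flat(\lambda)=\int\frac{\chi(\lambda)-\chi(\lambda')}{\lambda-\lambda'}\,d\rho(\lambda'),\qquad\psi=\beta\chi-(p-1)\chi^\flat .$$

By (R3), the field $v=\chi(G)g$ satisfies

$$N^{-1}\mathrm{div}\,v+\beta\langle g,v\rangle=\int\chi(\lambda)(\lambda-pH)\,d\rho+\langle g,\psi(G)g\rangle+O(\eta_*+1/N). \tag{10}$$

The implied constant depends on $\chi$ and $p$.

If $\beta\le2$, then $H<-1/2$ on $\Omega$, and $\chi=1$ gives (9).

Let $\beta>2$, and put $q=(p-1)/(a\beta)<1/2$. The orthonormal polynomials $U_n$ of $\rho$ satisfy $U_1=\lambda/a$ and $U_n^\flat=U_{n-1}/a$. Also $|U_n|\le U_n(2a)=n+1$ on $[-2a,2a]$.

Take $\psi\propto(\lambda+2a)^{2i}$ with $\int\psi\,d\rho=1$. Then $\psi\ge0$ on all of $\mathbb R$, so the second term of (10) is nonnegative. In the basis $U_n$, the corresponding $\chi$ has coefficients

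$$\beta\chi_n=\sum_{j\ge0}q^j\psi_{n+j}.$$

As $i\to\infty$, we have $\psi_n\to n+1$ with $|\psi_n|\le n+1$. So $\beta\chi_0\to(1-q)^{-2}$ and $\beta\chi_1\to(2-q)(1-q)^{-2}$.

The first term of (10) is $a\chi_1-pH\chi_0$. On $\Omega$ we have $a(2-q)-pH\ge4p/\beta$. So a large fixed $i$ makes this term uniformly positive. Choosing $j_0$ and $\eta_*$ accordingly proves (9).

For $f$ supported in $\Omega$, integration by parts gives

$$c'\|f\|^2_{L^2(\pi_\beta)}\le\frac{2C'}N\|f\|_{L^2(\pi_\beta)}\|\nabla f\|_{L^2(\pi_\beta)} .$$

The Dirichlet form is $N^{-1}\|\nabla f\|^2_{L^2(\pi_\beta)}$. Hence the semigroup killed outside $\Omega$ has norm at most $e^{-c'Nt}$. By (3), the law at time $1$ has density at most $e^{C'N}$ relative to $\pi_\beta$. The probability of staying in $\Omega$ until time $1+t$ is thus at most $e^{C'N-c'Nt}$. ∎

### A.6 Loss of memory above the threshold

**Proof of Lemma 4(a).** Let $V$ be the top of the given tower. Let $V'$ be spanned by $\mathcal K(V)$ and the increments in $[u_0,u_1]$, and put $d_j(t)=\mathrm{dist}(x_t,\mathcal K^j(V'))$. The gradient $\nabla H(x_t)$ is within $C_0d_j(t)$ of $\mathcal K^{j+1}(V')$. So for $\eta\le1/T$,

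$$d_{j+1}(t)\le2\eta+C'\int_{u_0}^td_j(u)\,du,\qquad\text{whence}\qquad d_j(t)\le2\eta e^{C'T}+\frac{(C'T)^j}{j!}.$$

Take $j$ large and $\eta$ small. The same extension works for all $t\in[u_0,u_1]$. ∎

**Proof of Lemma 4(b).** Put $\delta=p\varepsilon_\beta/4$ and

$$\gamma=\int\frac{d\rho(\lambda)}{2a+3\delta-\lambda}<\frac1a .$$

Decrease $r$ so that $r\le1/2$, $3C_0r\le\delta$ and $\vartheta:=a\gamma\sqrt{1+pr^2}<1$. Fix $n$ with $\vartheta^n\le r/4$. For a tower with top $V_b$ and a set of seeds $\mathcal S$, write

$$\mathcal V(\mathcal S)=\mathcal K^n\big(\mathcal K(V_b)+\mathrm{span}\,\mathcal S\big).$$

**Claim.** There are an integer $L'$ and numbers $\kappa,\eta>0$, then $M'$ depending also on $h$, and $m'$ depending also on $\theta$, with the following property. None of them depends on the tower.

Consider a window of length $L'$ with mesh endpoints, on which $H\ge E_\infty+\varepsilon_\beta$. Let $\mathcal S$ be its increments, and let $\mathcal S'$ be at most $L'/h$ further increments. Suppose that:

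1. the path is within $r$ of $\mathcal V(\mathcal S\cup\mathcal S')$ throughout the window;
2. no admissible extension of size $(M',m')$ raises the squared defect by more than $\kappa^2$.

Then the last point of the window is within $r/2$ of $\mathcal V(\mathcal S)$.

**The claim implies the lemma.** By (a), first extend the tower so that it is within $r/2$ of the path on its initial segment of length $T+L'+1$. Then repeatedly perform any extension that violates condition 2. This is an energy-increment argument, as in Frieze and Kannan (1999). It stops after at most $\Lambda^2/\kappa^2$ extensions, provided $(M,m)$ allows for all of these and one more. Fix the resulting tower.

Let $\mathcal S(t)$ be the increments in $[t-L',t]\cap[u_0,u_1]$. We show by induction over mesh times that $x_t$ is within $r/2$ of $\mathcal V(\mathcal S(t))$. This holds on the initial segment. For later $t$, the induction hypothesis and $\eta\le r/2$ give condition 1 on $[t-L',t]$, with $\mathcal S'=\mathcal S(t-L')$. The claim completes the step. Taking $t=u_1$ proves the lemma.

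**Proof of the claim.** Extend the tower by adding $\mathcal S$, taking $n$ seedless steps, adding $\mathcal S'$, and taking $n$ more seedless steps. Then $V_{b+1+n}=\mathcal V(\mathcal S)$, and the path is within $r$ of $U_0:=V_{b+2n+2}$.

Rescale time by $\beta$, and write the window as $[-t_1,t_1]$ with $t_1=\beta L'/2$. Let $Q$ project onto $V_{b+1}^\perp$, and put $\tilde x_t=x_t-Q(n_t-n_{-t_1})$. Then $|\tilde x_t-x_t|\le\eta$, and

$$\frac d{dt}Q\tilde x_t=Q\big(\nabla H(x_t)-\mu_tx_t\big),\qquad\mu_t=pH(x_t)+1/\beta\in[2a+4\delta,\,C']. \tag{11}$$

*Step 1: capturing unstable directions.* For each mesh time $u$ in the window, let $X_u$ be the Hessian of $H$ at the projection of $x_u$ onto $U_0$. By (R2), its spectrum has a gap of length at least $\delta/(2k_0+2)$ inside $[2a+\delta,2a+3\delta/2]$. Let $O_u$ be the spectral subspace above this gap. Its dimension is at most $k_0$.

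Choose $\dim O_u$ codewords successively, so that the projection of each onto $O_u$ is at distance at least $\theta$ from the span of the earlier projections. Every unit vector of $O_u$ is then the projection of a combination $\xi$ of these codewords, with $|\xi|$ bounded in terms of $\theta$ and $k_0$. Approximate the spectral projection by a polynomial $f(X_u)$. The required degree depends only on $\theta,k_0,\delta,C_0$ and the accuracy.

If $V\supset U_0$, then $X_uV\subset\mathcal K(V)$. So adding all these codewords and taking boundedly many seedless steps gives a level $U_1$ containing every $f(X_u)\xi$. With sufficient accuracy, vectors orthogonal to $U_1$ are nearly orthogonal to each $O_u$, and

$$\langle v,X_uv\rangle\le(2a+2\delta)|v|^2\qquad(v\perp U_1).$$

Since $3C_0r\le\delta$, every point $y$ of the unit ball within $r$ of the path satisfies

$$\langle v,\nabla^2H(y)v\rangle\le(2a+3\delta)|v|^2\qquad(v\perp U_1). \tag{12}$$

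This step uses at most $k_0(L'/h+1)$ codewords, a number independent of $\theta$.

*Step 2: improving the approximation.* Put $U_{i+1}=\mathcal K(U_i)$ for $1\le i\le\lceil2t_1/\eta^2\rceil$. Let $x_t^i$ be the projection of $x_t$ onto $U_i$. By orthogonality, some such $i$ has

$$\int_{-t_1}^{t_1}|x_t^{i+1}-x_t^i|^2dt\le\eta^2 .$$

Let $v_t$ be the component of $\tilde x_t$ orthogonal to $U_{i+1}$. Decompose

$$\nabla H(x_t)=\nabla H(x_t^i)+\big[\nabla H(x_t^{i+1})-\nabla H(x_t^i)\big]+\big[\nabla H(x_t)-\nabla H(x_t^{i+1})\big].$$

The first term lies in $U_{i+1}$, and (12) applies to the third. So (11) gives

$$\frac d{dt}|v_t|\le-\delta|v_t|+C'\big(|x_t^{i+1}-x_t^i|+\eta\big).$$

Let $y_t$ be the projection of $x_t$ onto the top of the extended tower. On $[0,t_1]$ we obtain

$$|x_t-y_t|\le\eta_1:=e^{-\delta t_1}+C'\eta .$$

Let $(M',m')$ bound the size of this extension. By condition 2, $\sum_{k>b}|\Delta_k|^2\le\kappa^2$. Write $D_t=D_{y_t}$. From (7) and (11), on $[0,t_1]$,

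$$\frac d{dt}Q\tilde x_t=Q\big(z(y_t)+D_t^\top y_t-\mu_ty_t\big)+O(\eta_1+\kappa). \tag{13}$$

*Step 3: the response representation.* Put $\mathsf c(t,u)=a^2\langle y_t,y_u\rangle^{p-2}$. Define $R$ by $R(s,s)=1$ and

$$\partial_tR(t,s)=-\mu_tR(t,s)+\int_s^tR(t,u)\,\mathsf c(t,u)\,R(u,s)\,du .$$

This is the response equation of Cugliandolo and Kurchan (1993); see also Guionnet and Mazza (2005) and Ben Arous et al. (2006). Here it serves only as a definition.

The Picard series of its integral form is dominated termwise by the series for $\mu\equiv2a+4\delta$ and $\mathsf c\equiv a^2$. Hence $R$ exists and $|R(t,s)|\le R_*(t-s)$, where

$$R_*(t)=\int e^{(\lambda-2a-4\delta)t}\,d\rho(\lambda)\le e^{-4\delta t},\qquad\int_0^\infty e^{\delta t}R_*(t)\,dt=\gamma .$$

Set $Z_t=\int_0^tR(t,s)z(y_s)\,ds$ and $w_t=Q(\tilde x_t-Z_t)$. The definition of $R$ and (5) give

$$\dot Z_t=z(y_t)-\mu_tZ_t+\int_0^tR(t,u)\mathsf c(t,u)Z_u\,du,\qquad D_t^\top Z_t=\int_0^tR(t,u)\mathsf c(t,u)y_u\,du .$$

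By (6), $QD_t^\top=QD_t^\top Q$. Subtracting from (13),

$$\dot w_t=-\mu_tw_t+\int_0^tR(t,u)\mathsf c(t,u)w_u\,du+QD_t^\top w_t+e_t,\qquad|e_t|\le C'(\eta_1+\kappa).$$

The function $R$ is the fundamental solution for the first two terms on the right. Therefore

$$w_t=R(t,0)w_0+\int_0^tR(t,s)\big(QD_s^\top w_s+e_s\big)\,ds. \tag{14}$$

Consider a product of operators $D_s$ applied to a vector in $V_{b+1}^\perp$. By (6), the result is orthogonal to $U_0$ after $2n+1$ factors, and remains so afterwards. Every $y_s$ is within $r$ of $U_0$. So by (5), each later factor expands by at most $a\sqrt{1+pr^2}$. Taking adjoints,

$$\|QD_{s_1}^\top\cdots QD_{s_j}^\top\|\le(1+p)^{n+1}\big(a\sqrt{1+pr^2}\big)^j .$$

Iterating (14) gives a geometric series with ratio $\vartheta$. Thus

$$|w_t|\le C''\big(e^{-\delta t}+\eta_1+\kappa\big),$$

where $C''$ depends only on $p,\beta,r$ and $n$.

*Step 4: bounded depth.* Put $d_j(t)=\mathrm{dist}(y_t,V_{b+1+j})$, so that $d_0\le1$. Modulo $V_{b+1}$, we have $y_t=Z_t+w_t+O(\eta_1)$. By (6),

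$$d_{j+1}(t)\le a\int_0^tR_*(t-s)\,d_j(s)\,ds+C''\big(e^{-\delta t}+\eta_1+\kappa\big).$$

After enlarging $C''$, it follows that

$$\mathrm{dist}\big(x_{t_1},\mathcal V(\mathcal S)\big)\le\vartheta^n+C''\big(e^{-\delta t_1}+\eta+\kappa\big).$$

Choose $L'$ large, and then $\eta\le1/L'$ and $\kappa$ small. The right side is then at most $r/2$. ∎

### A.7 Summary: proof of Theorem 1

Apply an independent uniform rotation to the whole system, so that $x_0$ is uniform and independent of $H$. Let $x^{(j)}$ solve (1) with the schedule $\beta_{t\wedge T_j'}$. It agrees with $x$ until $T_{j+1}$, and with $x^{(j-1)}$ until $T_j$. It suffices to bound $H(x^{(J)})$.

**Constants.** For a universal $C_1$ fixed below, put

$$S_{-1}=1,\qquad S_j=2S_{j-1}+C_1\log\ell,\qquad\Lambda=2+\sqrt{2S_J+4}.$$

Then $\Lambda+3\le C\,2^{J/2}\sqrt{\log\ell}$. We may assume $\Lambda\le\ell$, since otherwise (R1) suffices. Choose the remaining constants in this order.

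1. Take $T>L+T_*+2\ell+4$.
2. Put $r_{2J+2}=\min(p^{-1/2},1/(2C_0))$. Going downwards, let $r_{i-1}$ be the minimum of $r_i$ and the value of $\eta$ that Lemma 4 gives for $(T,\Lambda,r_i)$.
3. Take $\eta\le r_0$ small in terms of $p,\mathfrak B,T$, and then $h$ small.
4. Let $M$ be the sum of the $2J+2$ seed bounds from Lemma 4.
5. Take $\theta$ and $c$ so small that the estimates of A.1 apply and there are at most $e^{N/2}$ ways to list $M$ seeds. The available seeds are the codewords and the increments up to time $e^{cN}$.
6. Let $m$ be the sum of the $2J+2$ height bounds from Lemma 4.

For large $N$ there are at most $e^N$ recipes of size $(M,m)$. The codebook is independent of everything else. All times below are at most $e^{cN}$.

**Root families.** Let $\omega$ be the average of $\omega_\beta$ over $\beta\in\mathfrak B\cup\{0\}$. A *root family of order $S$* is a finite random set of pairs $(u,x)$, where $u$ is a mesh time and the pairs at time $u$ are $\mathcal F_u$-measurable, such that

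$$\mathbb E[\text{number of roots in }dx\mid H]\le e^{SN}\omega(x)\,dx .$$

Its towers are all towers of size $(M,m)$ rooted at one of these points, whose seeds are codewords or increments after the root's time. Such seeds are independent of $\mathcal F_u$. So any expected sum of nonnegative terms over its towers is at most $e^{SN}$ times the corresponding sum over recipes, with a uniform root weighted by $\omega$. This also holds conditionally on $H$, and has two consequences.

First, by Lemma 1, a family of order at most $S_J$ satisfies

$$\mathbb P(\text{some tower has defect}>\Lambda)\le e^{-N}. \tag{15}$$

Second, let $I(y)$ be the expected number of towers within $5/\sqrt p$ of $y$, given $H$. Call $y$ *heavy* if

$$I(y)>I_*:=e^{(2S+3)N}(C\ell/p)^{N/2},$$

with $C$ from Lemma 2. Take a copy of the family and its seeds that is conditionally independent given $H$. A tower within $5/\sqrt p$ of a heavy point meets more than $I_*$ towers of the copy in conditional expectation. By Lemma 2, the expected number of meeting pairs whose first member has defect at most $\ell$ is at most $e^{-N}I_*$. Hence

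$$\mathbb P(\text{a tower of defect}\le\ell\text{ is within }5/\sqrt p\text{ of a heavy point})\le e^{-N}. \tag{16}$$

**Induction.** Start with $\mathcal R_{-1}=\{(0,x_0)\}$, which has order $1$. We construct increasing families $\mathcal R_j$ of order $S_j$ with the following property. With exponentially high probability, each mesh point of $x^{(j)}$ is within $r_{2j+2}$ of a tower of $\mathcal R_j$ rooted no later than that point. This tower uses only the first $2j+2$ size allowances from Lemma 4.

Fix $j$, and write $x=x^{(j)}$ and $\beta=\beta_{T_j'}$. Mesh points up to $T_j$ are already covered.

*Step 1: burn-in.* Let $\sigma$ be the first mesh time after $T_j'$ with $H(x_\sigma)\ge E_\infty-6/\beta$. By Lemma 3, the strong Markov property and regularity of the noise, with exponentially high probability either $\sigma\le T_j'+T_*+h$ or the horizon comes first. Let $s$ be the largest multiple of $h$ not exceeding $1/(\bar\beta p\ell)$.

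Apply Lemma 4(a) from the last mesh time not after $T_j$. It covers the mesh points up to $\sigma+s$ by towers of $\mathcal R_{j-1}$, with error $r_{2j+1}$. If this reaches the horizon, no new roots are needed.

For regular noise, (4) gives

$$H(x_{\sigma+s})\ge H(x_\sigma)-3/\bar\beta,\qquad\beta\int_\sigma^{\sigma+s}|g|^2dt\le3\ell .$$

By Cauchy–Schwarz, $\beta\int_\sigma^{\sigma+s}|g|\,dt\le\sqrt{3/p}$. Therefore $|x_{\sigma+s}-x_\sigma|\le4/\sqrt p$.

*Step 2: a density bound.* Let $\mathcal A\in\mathcal F_\sigma$ be the event

$$\mathbb P\big(x_\sigma\text{ is within }1/\sqrt p\text{ of a tower of }\mathcal R_{j-1}\mid\mathcal F_\sigma\big)\ge\tfrac12 .$$

We use a conditional probability because a covering tower may involve future seeds. With $I$ defined for $\mathcal R_{j-1}$,

$$\mathbb P\big(\mathcal A,\ |x_\sigma-y|\le4/\sqrt p\mid H\big)\le2I(y).$$

Let $\mathcal G\in\mathcal F_{\sigma+s}$ be the event that all of the following hold:

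- $H$ is regular and $\mathcal A$ occurs;
- $|x_{\sigma+s}-x_\sigma|\le4/\sqrt p$;
- $H(x_{\sigma+s})\ge H(x_\sigma)-3/\bar\beta$;
- $x_{\sigma+s}$ is not heavy.

By Step 1, Markov's inequality, (15) and (16), it is exponentially unlikely that $\sigma+s$ lies within the horizon and $\mathcal G$ fails. On $\mathcal G$, with $y=x_{\sigma+s}$,

$$\tfrac\beta2\big(H(y)-H(x_\sigma)\big)\le\beta\big(H(y)-E_\infty\big)+8 .$$

Restrict to $\mathcal G$ and to fixed values of $\sigma$ and $\beta$. By (3), the resulting sub-probability law of $x_{\sigma+s}$ given $H$ has density at most

$$I_*\,(C\bar\beta p\ell)^{N/2}\,e^{\beta N(H(y)-E_\infty)}. \tag{17}$$

The measure (17) is invariant for the diffusion. So the same bound holds at every later time.

*Step 3: new roots.* Define

$$\Gamma_\beta=\{H\le E_\infty+4\varepsilon_\beta,\ \ \beta|g|^2\le4p\ell\}.$$

On $\mathcal G$, add to $\mathcal R_{j-1}$ each pair $(u,x_u)$ with mesh time $u\ge\sigma+s$ and $x_u\in\Gamma_\beta$. This defines $\mathcal R_j$.

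On $\Gamma_\beta$, the last factor of (17) is at most $e^N$. At a fixed point, $|g|^2$ has the law of $p\chi^2_{N-1}/N$, so

$$\mathbf 1_{\Gamma_\beta}\le(C\ell/\bar\beta)^{N/2}\omega_\beta .$$

Sum (17) over the at most $e^N$ choices of $\sigma,u$ and $\beta$. The new roots have intensity at most

$$e^{2S_{j-1}N}\Big(C\cdot\frac\ell p\cdot\bar\beta p\ell\cdot\frac\ell{\bar\beta}\Big)^{N/2}\omega=e^{2S_{j-1}N}(C\ell^3)^{N/2}\,\omega .$$

The factors $p$ and $\bar\beta$ cancel. So $\mathcal R_j$ has order $S_j$ for a universal $C_1$. By (15), all its towers have defect at most $\Lambda$ with exponentially high probability.

*Step 4: covering excursions.* Let $t\ge\sigma+s$ be a mesh time. Let $u$ be the last mesh time in $[\sigma+s,t]$ with $x_u\in\Gamma_\beta$, or $u=\sigma+s$ if there is none. Then $x_u$ is a new root or lies within $r_{2j+1}$ of an earlier tower.

Since $\eta$ is small, at each time in $[u+h,t]$ either $H\ge E_\infty+3\varepsilon_\beta$ or $\beta|g|^2\ge3p\ell$. In the second case, the drift in (4) is at least $1$.

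Because $|H|\le\ell$, every subinterval of $[u+h,t]$ of length $2\ell+2$ contains a time with $H\ge E_\infty+3\varepsilon_\beta$. After the last such time in the subinterval, $H$ can fall by at most $\eta\le\varepsilon_\beta$. Hence $H\ge E_\infty+\varepsilon_\beta$ on $[u+T,t]$.

Lemma 4(b) now places $x_t$ within $r_{2j+2}$ of a tower of $\mathcal R_j$. This completes the induction.

**Conclusion.** With exponentially high probability, every point of $x^{(J)}$ up to time $e^{cN}$ is within $1/C_0$ of a tower of defect at most $\Lambda$. Lemma 1 gives

$$H\big(x_t^{(J)}\big)\le\Lambda+3\le C\,2^{J/2}\sqrt{\log\log p}.$$

Decreasing $c$ so that the total failure probability is at most $e^{-cN}$ proves Theorem 1. ∎
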